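\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{{\rm pa}}
\newcommand{\X}{\mathcal X}

\title{Estimating a High-Dimensional Extreme Bayesian Network\\ from Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive max-linear model describes how large shocks spread along a directed acyclic graph. Kl\"uppelberg and Krali estimate its standardized coefficient matrix from scalings and prove asymptotic normality for a fixed number of nodes, given margins and a given causal order. We remove these three restrictions and require the model to hold only in the tail limit. Our estimator is based on ranks. It satisfies a finite-sample linear expansion with absolute constants, and its asymptotic variances are bounded independently of the graph. For $n$ observations, $d$ nodes, in-degree at most $s$ and second-order exponent $\rho$, its largest error over all squared coefficients is of order
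\[
\Big(\frac{\log d}{n}\Big)^{\rho/(2\rho+1)}+\Big(\frac{s\log(dn)}{n\log n}\Big)^{\rho/(\rho+1)} .
\]
This is the minimax rate when the first term dominates, and also when $\log d\ge(\log n)^2$. No lower bound on the edge weights is needed. The lower bound that we impose on the diagonal coefficients is necessary up to a constant factor.
\end{abstract}

\noindent{\em AMS 2020 Subject Classifications:} primary: 62G32; secondary: 60G70, 62C20, 62H22

\noindent{\em Keywords:} directed acyclic graph, extreme value statistics, high dimension, minimax rate, ranks, recursive max-linear model.

\section{Introduction}

A flood moves down a river system, and a large loss passes from one financial institution to its creditors. To manage such risks one has to know which share of the extremes at a site originates at each of the other sites. The network is often large and unknown, its variables are measured on different scales, and only few extreme events have been recorded.

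The recursive max-linear (ML) model of \citet{GK} makes these shares precise: they are the squared entries of the standardized ML coefficient matrix $A$ on a directed acyclic graph (DAG). \citet{KK} identify a causal order and the matrix $A$ from scalings of maxima. Their main statistical result, Theorem~6 in the arXiv version, is a central limit theorem for the estimated squared coefficients. It assumes that the number $d$ of nodes is fixed, that the nodes are causally ordered, and that the ML vector itself is observed on the standard scale. Their estimator uses the $k$ observations of largest norm, and already for the empty graph its diagonal entries have asymptotic variance $d-1$.

Much of the related work concerns the graph. Consistent causal orders are obtained by \citet{Gnecco}, \citet{Krali} and \citet{KK25}, and hidden nodes are treated by \citet{KDK}. \citet{BuKr} prove joint asymptotic normality of rank-based causal tail coefficients and construct confidence graphs. \citet{RB} recover the standardized coefficients from these tail coefficients at the population level. For a known DAG, rank-based estimation goes back to \citet{EKS}. In all these results $d$ is fixed.

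If the structural equations hold on the scale of the data, then the ratios $a_{ij}/a_{jj}$ can be estimated very accurately by minima of observed ratios; see \citet{GKL}, \citet{BK} and \citet{Routh}. Those guarantees do not cover unknown marginal transformations or a model which holds only in the limit. For linear factor models in fixed dimension, minimax rates are derived by \citet{Zhang}. In high dimensions, \citet{Boulin} and \citet{BB} estimate loading matrices in which every factor has a pure variable. A recursive ML model has this property only if its DAG has no edges. Finally, \citet{BCEV} linearize empirical tail dependence functions uniformly over many low-dimensional margins.

We estimate the whole standardized matrix from ranks, without a causal order, for any distribution whose tail dependence is that of a recursive ML model. Theorem~\ref{main} gives a linear expansion of the estimator which holds for finite $n$ and simultaneously for all entries. Theorem~\ref{clt} deduces asymptotic normality when $\log d=o(k^{1/3})$ and the in-degrees are not too large, where $k$ now counts the extremes per component. The asymptotic variance for the entry $a_{ij}^2$ is at most $2a_{ij}^2$. Theorems~\ref{upper} and~\ref{lower} establish the rate stated in the abstract and the corresponding lower bounds. They also show that uniformly consistent estimation becomes possible when $\min_j a_{jj}^2$ reaches the order $(\log d/n)^{\rho/(\rho+1)}$. We are not aware of earlier high-dimensional or minimax results for this matrix.

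The main difficulty lies in the diagonal of $A$. We avoid a recursion along the graph, in which errors could accumulate. Instead, we cover the extremes of each node by extremes of other nodes and count what is left. The resulting rate has two terms, like the rate found by \citet{Ren} for entries of a sparse Gaussian precision matrix.

Section~2 introduces the model and the assumptions. Section~3 explains how $A$ is identified and defines the estimator. Section~4 contains its statistical theory, including a version which runs in polynomial time. Section~5 is devoted to minimax rates.

\section{Preliminaries}

\subsection{Recursive Max-linear Models}

Let $\mathcal D$ be a DAG on $V=\{1,\dots,d\}$, $d\ge2$, with arbitrarily labelled nodes, and let $\pa(i)$ be the set of parents of $i$. Given positive weights $c_{im}$ and independent, positive, atom-free innovations $Z_h$, the recursive ML vector is
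\begin{equation}\label{model}
X_i=\bigvee_{m\in\pa(i)}c_{im}X_m\vee c_{ii}Z_i=\bigvee_{h\in V}a_{ih}Z_h,\qquad i\in V.
\end{equation}
Here $a_{hh}=c_{hh}$. For $i\neq h$, the ratio $a_{ih}/a_{hh}$ is the largest product of edge weights along a path from $h$ to $i$, and is zero if there is no such path \citep[Theorem~2.2]{GK}. Following \citet{KK}, we rescale the components so that $\sum_h a_{ih}^2=1$ for every $i$. We write
\[
b_{ij}=a_{ij}^2,\qquad B=(b_{ij}),\qquad r_{ij}=b_{ij}/b_{jj}.
\]
The next relations are known from \citet{GK}.

\begin{lemma}\label{paths}
For all $i,j,h\in V$ we have $r_{ij}\le1$,
\[
b_{ih}\ge r_{ij}b_{jh}\qquad\text{and}\qquad\bigvee_{m\in\pa(j)}r_{jm}b_{mh}=b_{jh}\one\{h\ne j\}.
\]
\end{lemma}

\begin{proof}
Concatenating paths gives $r_{ih}\ge r_{ij}r_{jh}$. Multiplication by $b_{hh}$ gives the displayed inequality, and summation over $h$ then gives $r_{ij}\le1$. The identity holds because a path of largest weight from $h\ne j$ to $j$ visits a parent of $j$, whereas no path leads from $j$ to one of its parents.
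\end{proof}

For $x\in[0,\infty)^d$ define
\[
y_h(x)=\bigvee_m x_mb_{mh},\qquad \ell(x)=\sum_h y_h(x),\qquad E(x)=\bigcup_m\{w\in(0,\infty]^d:w_m\le x_m\}.
\]
If $\P(Z_h>z)\sim z^{-2}$ for all $h$, then $\ell$ is the stable tail dependence function of $X$. In the language of \citet{KK}, $\ell(x)$ is the squared scaling of $\bigvee_m\sqrt{x_m}X_m$. The function $\ell$ is monotone, homogeneous and subadditive, and $\ell(e_i)=1$ for the unit vectors $e_i$.

We call $v\mapsto(v/b_{1h},\dots,v/b_{dh})$, $v>0$, the \emph{ray} of node $h$, with $v/0=\infty$. Let $\nu$ be the sum of the images of Lebesgue measure under the $d$ rays. Then $\nu(E(x))=\ell(x)$.

\subsection{Tail Dependence with Unknown Margins}

Let $Y$ be a random vector with continuous marginal distribution functions $F_i$. Put $U_i=1-F_i(Y_i)$ and $L(x)=\P(U\in E(x))$. We measure the distance from the model at level $t>0$ by
\[
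\omega(t)=\sup\big\{|t^{-1}L(tx)-\ell(x)|:\ \ell(x)\le8\big\}.
\]
Thus $\omega(t)\to0$ as $t\to0$ says that $Y$ has stable tail dependence function $\ell$. Rates will be stated under the second-order condition
\begin{equation}\label{SO}
|L(x)-\ell(x)|\le K\ell(x)^{1+\rho}\qquad\text{for all }x\in[0,\infty)^d,
\end{equation}
where $K\ge1$ and $0<\rho\le1$. This inequality is automatic when $\ell(x)\ge1$, and it implies $\omega(t)\le64Kt^\rho$. The following lemma shows that in the model \eqref{model} the constant $K$ need not depend on $d$ or on the graph.

\begin{lemma}\label{exact}
Let $Y_i=g_i(X_i)$ with $X$ as in \eqref{model} and strictly increasing functions $g_i$.\\
(a) If $\P(Z_h>z)\sim z^{-2}$ as $z\to\infty$ for all $h$, then $\omega(t)\to0$ as $t\to0$.\\
(b) Suppose that, with $\Phi(\tau)=K_0\tau^\rho$,
\begin{equation}\label{innov}
\sum_h\big|\P(Z_h^{-2}\le y_h(x))-y_h(x)\big|\le\ell(x)\Phi(\ell(x))\qquad\text{whenever }\ell(x)\le1.
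\end{equation}
Then \eqref{SO} holds with $K$ depending only on $K_0$ and $\rho$. For standard Fr\'echet$(2)$ innovations one can take $K_0=\rho=1$.
\end{lemma}

\begin{proof}
In case (a), \eqref{innov} holds with $\Phi(\tau)=\max_h\sup_{0<y\le\tau}|\P(Z_h^{-2}\le y)/y-1|$, which tends to zero with $\tau$. In either case put $\tau=\ell(x)$ and $\kappa=\Phi(2\tau)+4\tau$, and suppose that $\kappa\le1/4$. With powers taken componentwise, $\{X^{-2}\in E(x')\}$ is the union of the independent events $\{Z_h^{-2}\le y_h(x')\}$. The Bonferroni inequalities therefore give
\[
|\P(X^{-2}\in E(x'))-\ell(x')|\le\kappa\ell(x')\qquad\text{if }\ell(x')\le2\tau.
\]
Applied to multiples of unit vectors, this controls the margins of $X^{-2}$ and shows that, almost surely,
\[
\{X^{-2}\in E(x/(1+\kappa))\}\subseteq\{U\in E(x)\}\subseteq\{X^{-2}\in E(x/(1-\kappa))\}.
\]
Hence $|L(x)-\tau|\le3\kappa\tau$. This proves (a), and it proves (b) for $\tau$ below a constant depending on $K_0$ and $\rho$. For larger $\tau$ use $|L(x)-\tau|\le1\vee\tau$. The last assertion follows from $|1-{\rm e}^{-y}-y|\le y^2$.
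\end{proof}

Our standing assumptions are the following.
\begin{enumerate}
\item[(A1)] We observe $n$ independent copies $(Y_{p1},\dots,Y_{pd})$, $p=1,\dots,n$, of a vector $Y$ with continuous margins.
\item[(A2)] The matrix $B$ belongs to a standardized recursive ML model in which every node has at most $s\ge1$ parents.
\item[(A3)] We have $\min_jb_{jj}\ge\beta>0$.
\end{enumerate}
Every standardized model satisfies (A2) and (A3) with $s=d-1$ and some $\beta$. The law of $Y$ is tied to $B$ only through the size of $\omega$.

\section{Identification Without a Causal Order}

We identify the two factors of $b_{ij}=r_{ij}b_{jj}$ separately. For $j\in V$ let $x^j$ be the vector with entries $x^j_m=\frac32r_{jm}\one\{m\in\pa(j)\}$, and put
\begin{gather*}
D_j=E(x^j),\qquad I_j=\{3/8<w_j\le3/2\},\qquad O_j=\{w_j>3\},\\
\X_j=\{x\in[0,3]^d:\ x_m=0\text{ whenever }r_{mj}\ge1/8\}.
\end{gather*}
Small values of $w_j$ correspond to extremes of node $j$, and $D_j$ describes the extremes which $j$ inherits from its parents.

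\begin{lemma}\label{geometry}
(a) Let $v>0$. If $z\le r_{ij}v$, then $\nu(w_j\le z,\,w_i>v)=0$. If $z>r_{ij}v$, then
\[
\nu(r_{ij}v<w_j\le z,\,w_i>v)\ge b_{jj}(z-r_{ij}v).
\]
(b) We have $\nu(D_j\cap\{w_j>3/2\})=0$ and
\[
\nu(\{a<w_j\le a'\}\setminus D_j)=b_{jj}(a'-a),\qquad 0\le a\le a'\le3/2.
\]
(c) We have $\nu(I_j\cap E(x)\setminus D_j)=0$ for all $x\in\X_j$.
\end{lemma}

\begin{proof}
On the ray of $j$ we have $w_i=w_j/r_{ij}$, and the coordinate $w_j$ has density $b_{jj}$. On every ray, $w_i\le w_j/r_{ij}$ by Lemma~\ref{paths}. This gives (a). The same lemma gives $y_h(x^j)=\frac32b_{jh}\one\{h\ne j\}$. Hence $D_j$ misses the ray of $j$ and coincides with $\{w_j\le3/2\}$ on every other ray, which gives (b). In particular, only the ray of $j$ meets $I_j\setminus D_j$. On this part of the ray, $w_m\ge8w_j>3$ whenever $r_{mj}<1/8$. This gives (c).
\end{proof}

By (b), the parents of $j$ cover all but a fraction $b_{jj}$ of the band $I_j$. By (c), no other nodes can do better, once we have discarded the nodes $m$ with $r_{mj}\ge1/8$. So we only have to recognize the descendants which depend strongly on $j$. All other descendants may remain among the candidates, and this is why neither a causal order nor a lower bound on the edge weights is needed. Finally, (a) identifies $r_{ij}$ as the point where $z\mapsto\nu(w_j\le z,\,w_i>1)$ starts to increase. This last fact is the tail version of the minimum ratio principle of \citet{GKL}.

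Let $T_i(q)\subseteq\{1,\dots,n\}$ index the $q$ largest observations of component $i$. Ties have probability zero.

\begin{algo}[Estimation of $B$]\label{alg}
The input consists of $s$, $\beta$ and two positive multiples $k,k_0\le n/8$ of $32$. For each $j\in V$ carry out the following steps.
\begin{enumerate}
\item \emph{Screening.} Set $N_j=\{m\in V:\ |T_j(k_0/32)\setminus T_m(k_0)|>\beta k_0/256\}$.
\item \emph{Covering.} Put $S_j=T_j(k)\setminus T_j(k/2)$ and $T(q)=\bigcup_{m\in N_j}T_m(q_m)$. Set
\[
\hat b_{jj}=\frac2k\min_q\big\{|S_j\setminus T(q)|+|T(q)\setminus T_j(2k)|\big\},
\]
where $q$ ranges over the vectors in $\{0,\dots,2k\}^{N_j}$ with at most $s$ non-zero entries.
\item \emph{Ratios.} For $i\ne j$ let $\hat q_{ij}$ minimize $|T_j(q)\setminus T_i(k)|-q\hat b_{jj}/2$ over $q\in\{0,\dots,2k\}$. Set $\hat b_{ij}=\hat b_{jj}\hat q_{ij}/k$.
\end{enumerate}
\end{algo}

\section{Statistical Theory}

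Put $t=k/n$ and $W_{pi}=(1-F_i(Y_{pi}))/t$, and define
\[
\mu=t^{-1}\P(W_1\in\cdot\,),\qquad\hat\mu=k^{-1}\sum_{p=1}^n\delta_{W_p},\qquad\G=\hat\mu-\mu.
\]
We use these symbols for integrals as well. Note that $\mu(w_i\le a)=a$ for $0\le a\le8$. Since $E(x)\cup E(x')=E(x\vee x')$, inclusion--exclusion gives
\begin{equation}\label{IE}
\big|(\mu-\nu)\big(E(x)\cap E(x')\setminus E(x'')\big)\big|\le4\omega(t)\qquad\text{if }\ell(x\vee x'\vee x'')\le8.
\end{equation}
By Bernstein's inequality, for $|f|\le1$ and $z>0$, with probability at least $1-2{\rm e}^{-z}$,
\begin{equation}\label{Bern}
|\G f|\le\sqrt{2\mu(f^2)z/k}+2z/k.
\end{equation}

In this section, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line, and $c_0$ is a sufficiently small absolute constant. Fix $\alpha\in(0,1/2]$ and write $u=\log(d/\alpha)$ and $\lambda=\log(dk/\alpha)$. The screening step requires
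\begin{equation}\label{cond0}
\omega(k_0/n)+u/k_0\le c_0\beta.
\end{equation}
The remainder in our expansion will be of the order of any number $\eps\in(0,c_0]$ satisfying
\begin{equation}\label{cond1}
\omega(k/n)\le\eps,\qquad(\lambda/k)^{3/4}\le\eps,\qquad s\lambda/k\le\eps\log(1/\eps).
\end{equation}

\subsection{Screening and Covering}

\begin{lemma}\label{screen}
Assume (A1)--(A3) and \eqref{cond0}. With probability at least $1-\alpha/5$,
\[
\pa(j)\subseteq N_j\subseteq\{m:r_{mj}<1/8\}\qquad\text{for all }j\in V.
\]
\end{lemma}

\begin{proof}
In this proof, $W$, $\mu$ and $\hat\mu$ are formed with $k_0$ in place of $k$. Apply \eqref{Bern} with $z=Cu$ to the $O(d^2)$ sets $\{w_i\le a\}$, $a\in\{1/64,1/16,1/2,2\}$, and
\[
F^-=\{w_j\le1/64,\,w_m>2\},\qquad F^+=\{w_j\le1/16,\,w_m>1/2\}.
\]
Since $u/k_0\le c_0$, the bounds for the marginal sets imply
\[
\hat\mu(F^-)\le k_0^{-1}|T_j(k_0/32)\setminus T_m(k_0)|\le\hat\mu(F^+).
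\]
Now use Lemma~\ref{geometry}(a) and \eqref{IE}. If $r_{mj}\ge1/8$, then $\nu(F^+)=0$, so $\hat\mu(F^+)\le Cc_0\beta<\beta/256$. If $m\in\pa(j)$, then $r_{mj}=0$ and $\nu(F^-)\ge\beta/64$, so $\hat\mu(F^-)\ge\beta/128-Cc_0\beta>\beta/256$.
\end{proof}

The covering step may overfit by covering observations outside $D_j$ by chance. The next lemma shows that, after one fixed set of small mass has been added to $D_j$, every such gain costs a much larger mass in $O_j$. It is the source of the factor $\log(1/\eps)$ in \eqref{cond1}, and hence of the factor $\log n$ in the rate. Put
\[
f_j(x)=\mu(I_j\cap E(x)\setminus D_j),\qquad o_j(x)=\mu(O_j\cap E(x)).
\]

\begin{lemma}\label{absorb}
Let $\omega(t)\le\eps$ with $0<\eps\le1$.\\
(a) If $x\in\X_j$ and $o_j(x)\le3$, then $f_j(x)\le4\eps$.\\
(b) There is a non-random set $D_j^*\supseteq D_j$ such that $\mu(I_j\cap D_j^*\setminus D_j)\le4\eps$ and
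\[
\mu(I_j\cap E(x)\setminus D_j^*)\le4\eps\,o_j(x)\qquad\text{for all }x\in\X_j\text{ with }o_j(x)\le2.
\]
\end{lemma}

\begin{proof}
(a) For $\bar x=x\vee3e_j$ we have $\mu(E(\bar x))=3+o_j(x)\le6$. If $\ell(\bar x)>8$, then shrinking $\bar x$ until $\ell=8$ would give $\mu(E(\bar x))\ge8-\eps$, which is impossible. So $\ell(\bar x\vee x^j)=\ell(\bar x)\le8$, where the equality follows from Lemma~\ref{paths}. Now apply \eqref{IE} and Lemma~\ref{geometry}(c) to
\[
I_j\cap E(x)\setminus D_j=E(\tfrac32e_j)\cap E(x)\setminus E(x^j\vee\tfrac38e_j).
\]
(b) The functions $f_j$ and $o_j$ are continuous because $\mu$ has uniform margins. Let $x^*$ maximize $f_j-4\eps o_j$ on the compact set $\{x\in\X_j:o_j(x)\le3\}$, and put $D_j^*=D_j\cup E(x^*)$. Comparison with $x=0$ and part (a) give $4\eps o_j(x^*)\le f_j(x^*)\le4\eps$. This proves the first claim and shows that $o_j(x^*)\le1$. If $x\in\X_j$ and $o_j(x)\le2$, then $x\vee x^*$ lies in the same compact set. Therefore
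\[
\mu(I_j\cap E(x)\setminus D_j^*)=f_j(x\vee x^*)-f_j(x^*)\le4\eps\big(o_j(x\vee x^*)-o_j(x^*)\big)\le4\eps\,o_j(x).\qedhere
\]
\end{proof}

\subsection{A Finite-Sample Expansion}

Define $\psi_{ij}=r_{ij}\phi_j+b_{jj}\chi_{ij}$, where
\begin{align*}
\phi_j(w)&=2\cdot\one\{1/2<w_j\le1\}\big(\one\{w\notin D_j\}-b_{jj}\big),\\
\chi_{ij}(w)&=\one\{w_j\le r_{ij}\}-r_{ij}\one\{w_i\le1\}.
\end{align*}

\begin{theorem}\label{main}
There are absolute constants $c_0,C>0$ with the following property. Assume (A1)--(A3) and \eqref{cond0}, and let $\eps\in(0,c_0]$ satisfy \eqref{cond1}. Then, with probability at least $1-\alpha$, the output of Algorithm~\ref{alg} satisfies
\begin{align}
\max_{i,j}|\hat b_{ij}-b_{ij}-\G\psi_{ij}|&\le C\eps,\label{expansion}\\
\max_{i,j}|\hat b_{ij}-b_{ij}|&\le C\Big(\sqrt{\frac{\log(d/\alpha)}{k}}+\eps\Big).\label{maxbound}
\end{align}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{screen} and on four further events, each of probability at least $1-\alpha/5$. They are introduced in (i), (ii), (iii) and (vi).

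(i) \emph{Intervals.} Consider all sets $F$ of the form $\{a<w_j\le a',\,w_i>v\}$ or $\{a<w_j\le a'\}\setminus D_j$, where $a,a',v\in[0,3]$. Each lies between two such sets whose parameters are multiples of $1/k$ and whose $\mu$-measures differ by at most $3/k$. There are $O(d^2k^3)$ of the latter. So \eqref{Bern} with $z=C\lambda$ gives, simultaneously for all $F$,
\begin{equation}\label{unif}
|\G(F)|\le C\big(\sqrt{\mu(F)\lambda/k}+\lambda/k\big),\qquad\text{hence}\qquad|\G(F)|\le\mu(F)/10+C\eps.
\end{equation}
Let $z_i(q)$ be the $q$-th smallest of $W_{1i},\dots,W_{ni}$. By \eqref{unif} we have $\hat\mu(w_i\le3)\ge2$ and $|z_i(q)-q/k|\le C\sqrt{\lambda/k}$ for $q\le2k$. In particular,
\begin{equation}\label{order}
3/8\le z_i(k/2)\le z_i(k)\le3/2\le z_i(2k)\le3.
\end{equation}
It also follows from \eqref{unif} that moving $a$ or $a'$ by $O(\sqrt{\lambda/k})$ changes $\G(F)$ by $O((\lambda/k)^{3/4})=O(\eps)$.

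(ii) \emph{Discretization.} Divide $(0,3]$ into cells of length $1/M$, where $M=\lceil8dk^2/\alpha\rceil$. The probability that, for some $m$, two of $W_{1m},\dots,W_{nm}$ share a cell is at most $3dk^2/(2M)\le\alpha/5$. Assume that this does not happen. Let $\X_j(s)$ consist of the vectors in $\X_j$ which have at most $s$ non-zero entries, all of them multiples of $1/M$. Then $|\X_j(s)|\le{\rm e}^{Cs\lambda}$. By Lemma~\ref{screen} and \eqref{order}, every set $T(q)$ in the covering step equals $\{p:W_p\in E(x)\}$ for some $x\in\X_j(s)$.

(iii) \emph{Overfitting.} We claim that with probability at least $1-\alpha/5$, for all $j$ and all $x\in\X_j(s)$,
\begin{align}
&\hat\mu(I_j\cap D_j^*\setminus D_j)\le5\eps,\qquad\hat\mu(D_j\cap\{w_j>3/2\})\le5\eps,\label{small}\\
&\hat\mu(O_j\cap E(x))>1/2\qquad\text{if }o_j(x)>2,\label{large}\\
&\hat\mu(I_j\cap E(x)\setminus D_j^*)\le\hat\mu(O_j\cap E(x))+C\eps\qquad\text{if }o_j(x)\le2.\label{balance}
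\end{align}
The sets in \eqref{small} have $\mu$-measure at most $4\eps$, by Lemma~\ref{absorb}(b), Lemma~\ref{geometry}(b) and \eqref{IE}. Since $\lambda/k\le\eps^{4/3}$, \eqref{small} follows from \eqref{Bern} with $z=C\lambda$.

In \eqref{large}, $k\hat\mu(O_j\cap E(x))$ is binomial with mean above $2k$. The inequality therefore fails with probability at most ${\rm e}^{-k/4}$. A union bound applies because $s\lambda\le kc_0\log(1/c_0)$.

For \eqref{balance}, let $p_1$ and $p_2$ be the probabilities that $W_1$ lies in the disjoint sets $I_j\cap E(x)\setminus D_j^*$ and $O_j\cap E(x)$, respectively. Let $f$ be the indicator of the first set minus that of the second. Lemma~\ref{absorb}(b) gives $p_1\le4\eps p_2$, so
\[
\E\big[(4\eps)^{-f(W_1)}\big]=1+(1-4\eps)\Big(\frac{p_1}{4\eps}-p_2\Big)\le1.
\]
By Markov's inequality and \eqref{cond1}, $\P(\hat\mu f>C'\eps)\le(4\eps)^{C'k\eps}\le{\rm e}^{-C's\lambda/2}$. A union bound with a large absolute constant $C'$ proves the claim.

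(iv) \emph{Diagonal entries.} Put
\[
H_j=\hat\mu\big(\{z_j(k/2)<w_j\le z_j(k)\}\setminus D_j\big)\le1/2.
\]
Thus $kH_j$ is the number of $p\in S_j$ with $W_p\notin D_j$. The choice $q_m=k\hat\mu(w_m\le x^j_m)$ is admissible in the covering step and gives $T(q)=\{p:W_p\in D_j\}$. By \eqref{order} and \eqref{small}, its criterion is at most $k(H_j+5\eps)$.

Conversely, take any admissible $q$ and a corresponding $x\in\X_j(s)$. By \eqref{order},
\begin{align*}
k^{-1}|S_j\setminus T(q)|&\ge H_j-\hat\mu(I_j\cap D_j^*\setminus D_j)-\hat\mu(I_j\cap E(x)\setminus D_j^*),\\
k^{-1}|T(q)\setminus T_j(2k)|&\ge\hat\mu(O_j\cap E(x)).
\end{align*}
If $o_j(x)>2$, then the second line alone exceeds $H_j$ by \eqref{large}. Otherwise the sum of the two lines is at least $H_j-C\eps$ by \eqref{small} and \eqref{balance}. Hence
\begin{equation}\label{oracle}
\hat b_{jj}=2H_j+O(\eps).
\end{equation}
By Lemma~\ref{geometry}(b), \eqref{IE} and the last sentence of (i),
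\begin{align*}
H_j&=b_{jj}\big(z_j(k)-z_j(k/2)\big)+\G(\{1/2<w_j\le1\}\setminus D_j)+O(\eps),\\
1/2&=z_j(k)-z_j(k/2)+\G(1/2<w_j\le1)+O(\eps).
\end{align*}
Eliminating the order statistics gives
\begin{equation}\label{diag}
\hat b_{jj}=b_{jj}+\G\phi_j+O(\eps).
\end{equation}
This is \eqref{expansion} for $i=j$, since $\chi_{jj}=0$.

(v) \emph{Off-diagonal entries.} From \eqref{unif} we obtain
\begin{equation}\label{sizes}
|\G\phi_j|\le C\big(\sqrt{b_{jj}\lambda/k}+\eps\big),\qquad|\G\chi_{ij}|\le C\sqrt{\lambda/k}.
\end{equation}
Recall that $\lambda/k\le\eps$. By \eqref{diag} there is thus an absolute constant $C_1$ such that $b_{jj}>C_1\eps$ implies $|\hat b_{jj}-b_{jj}|\le b_{jj}/2$. If $b_{jj}\le C_1\eps$, then $b_{ij}$, $\G\psi_{ij}$ and $\hat b_{ij}\le2\hat b_{jj}$ are all $O(\eps)$, and \eqref{expansion} holds for this entry. So assume that $b_{jj}>C_1\eps$.

Put $v=z_i(k)$, $z^*=r_{ij}v$ and $q^*=k\hat\mu(w_j\le z^*)$. Then $q^*\le2k$ by \eqref{order}. We compare the criterion of step~3 at $\hat q=\hat q_{ij}$ and at $q^*$, using Lemma~\ref{geometry}(a), \eqref{IE} and \eqref{unif}. If $\hat q\le q^*$, then
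\[
\tfrac12\hat b_{jj}(q^*-\hat q)/k\le\hat\mu(w_j\le z^*,\,w_i>v)\le C\eps.
\]
If $\hat q>q^*$, then $z=z_j(\hat q)$ lies in $(z^*,3]$, and
\begin{align*}
0.9\,b_{jj}(z-z^*)-C\eps&\le\hat\mu(z^*<w_j\le z,\,w_i>v)\\
&\le\tfrac12\hat b_{jj}\,\hat\mu(z^*<w_j\le z)\le0.825\,b_{jj}(z-z^*)+C\eps.
\end{align*}
Thus $b_{jj}(z-z^*)=O(\eps)$. The third expression in this chain equals $\frac12\hat b_{jj}(\hat q-q^*)/k$, which is therefore $O(\eps)$ as well. In both cases, $\hat b_{ij}=\hat b_{jj}q^*/k+O(\eps)$.

By (i), $1=v+\G(w_i\le1)+O(\eps)$ and $q^*/k=r_{ij}v+\G(w_j\le r_{ij})+O(\eps)$. Hence $q^*/k=r_{ij}+\G\chi_{ij}+O(\eps)$. We multiply this by \eqref{diag} and bound the cross term by \eqref{sizes}. This proves \eqref{expansion}.

(vi) \emph{Maximal error.} We have $|\psi_{ij}|\le3$, and $\psi_{ij}$ vanishes outside $E(e_i\vee e_j)$, so that $\mu(\psi_{ij}^2)\le18$. By \eqref{Bern} with $z=Cu$, we have $\max_{i,j}|\G\psi_{ij}|\le C\sqrt{u/k}$ with probability at least $1-\alpha/5$. This gives \eqref{maxbound}.
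\end{proof}

\begin{remark}
Let $\delta$ be the bound in \eqref{maxbound}, and suppose that $b_{ij}>2\delta$ on all edges of $\mathcal D$. On the event of the theorem, the graph with edges $j\to i$ for $i\ne j$ and $\hat b_{ij}>\delta$ contains $\mathcal D$ and is contained in its transitive closure. It therefore has the same ancestral relations and the same causal orders as $\mathcal D$.
\end{remark}

\subsection{Asymptotic Normality}

In the next theorem, $d$, $s$, $B$ and the law of $Y$ may all depend on $n$.

\begin{theorem}\label{clt}
Assume (A1)--(A3) with $\beta=k^{-1/2}$, and run Algorithm~\ref{alg} with $k_0=k$. Suppose that $k\to\infty$ and
\begin{equation}\label{cltcond}
\sqrt k\,\omega(k/n)\to0,\qquad\frac{(\log d)^3}{k}\to0,\qquad\frac{s\log(dk)}{\sqrt k\,\log k}\to0.
\end{equation}
Take a fixed number of index pairs $(i,j)$, which may depend on $n$, such that the matrix with entries $\nu(\psi_{ij}\psi_{i'j'})$ converges to some $\Sigma$. Then
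\[
\sqrt k\,(\hat b_{ij}-a_{ij}^2)_{(i,j)}\stackrel{d}{\longrightarrow}N(0,\Sigma).
\]
Moreover, $\nu(\psi_{ij}^2)\le2a_{ij}^2$ for every DAG and all $i,j$.
\end{theorem}

\begin{proof}
Take $\alpha=1/k$ and $\eps=\omega(k/n)+(\lambda/k)^{3/4}+2s\lambda/(k\log k)$. By \eqref{cltcond}, $\eps=o(k^{-1/2})$, and so eventually $\log(1/\eps)\ge\frac12\log k$. Hence \eqref{cond0} and \eqref{cond1} hold for large $n$. By \eqref{expansion} it suffices to consider $\sqrt k\,\G\psi_{ij}$.

Lemma~\ref{geometry} gives $\nu(\phi_j)=\nu(\chi_{ij})=0$ and
\[
\nu(\phi_j^2)=2b_{jj}(1-b_{jj}),\qquad\nu(\chi_{ij}^2)=r_{ij}(1-r_{ij}).
\]
Each $\psi_{ij}$ is a linear combination, with bounded coefficients, of six indicators of sets $E(x)$ with $\ell(x)\le3/2$. By \eqref{IE}, the covariance of $\sqrt k\,\G\psi_{ij}$ and $\sqrt k\,\G\psi_{i'j'}$ is therefore
\[
\mu(\psi_{ij}\psi_{i'j'})-t\mu(\psi_{ij})\mu(\psi_{i'j'})=\nu(\psi_{ij}\psi_{i'j'})+O(\omega(t)).
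\]
These variables are sums of independent centred terms of size $O(k^{-1/2})$, so the Lindeberg--Feller theorem gives the limit. Finally, by the Minkowski and Cauchy--Schwarz inequalities,
\[
\nu(\psi_{ij}^2)^{1/2}\le\sqrt{2b_{ij}}\Big(\sqrt{r_{ij}(1-b_{jj})}+\sqrt{(1-r_{ij})b_{jj}}\Big)\le\sqrt{2b_{ij}}.\qedhere
\]
\end{proof}

\begin{remark}
For a fixed model take $s=d-1$. Then \eqref{cltcond} reduces to $\sqrt k\,\omega(k/n)\to0$, and the whole matrix is asymptotically normal. This bias condition takes the place of the condition on angular moments in \citet{KK}; the two are not identical. By Lemma~\ref{exact}, it holds in every model of that paper if $k$ grows slowly enough, and for Fr\'echet innovations if $k=o(n^{2/3})$. If $a_{ij}>0$, the delta method shows that $\hat b_{ij}^{1/2}$ estimates $a_{ij}$ with asymptotic variance at most $1/2$.
\end{remark}

\subsection{Computation in Polynomial Time}

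The covering step searches through up to $(2dk+1)^s$ vectors. It can often be replaced by the greedy rule for maximum coverage \citep{NWF}.

\begin{algo}[Greedy covering step]\label{greedy}
Given $\eps$, put $s'=\lceil s\log(1/\eps)\rceil$. For $m\in N_j$ let $q_m$ be the largest $q\le2k$ with $|T_m(q)\setminus T_j(2k)|\le5k\eps$. Start from $S_j$ and perform $s'$ rounds. In each round, select a set $T_m(q_m)$ which contains the largest number of remaining elements, and remove these elements. If $N_j$ is empty, remove nothing. Let $\hat b_{jj}$ be $2/k$ times the number of elements left.
\end{algo}

With this replacement, the running time of Algorithm~\ref{alg} is polynomial in $n$ and $d$, whatever the in-degree.

\begin{proposition}\label{poly}
If, in addition, $s'\lambda/k\le\eps\le1/(10s')$, then Theorem~\ref{main} remains true when Algorithm~\ref{greedy} is used as the covering step.
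\end{proposition}

\begin{proof}
Only \eqref{oracle} needs a new proof. By \eqref{order} and \eqref{small}, the sets $T_m(q_m)$, $m\in\pa(j)$, cover $\{p:W_p\in D_j\}$. So in each round the excess of the number of remaining elements over $kH_j$, if positive, is multiplied by at most $1-1/s$. This gives $\hat b_{jj}\le2H_j+\eps$.

Since $s'\lambda\le k\eps$, we can include two further statements in the event of step (iii) above. The first is \eqref{large} for all $x\in\X_j(s')$. The second is that $\hat\mu(I_j\cap E(x)\setminus D_j)\le C\eps$ for all $x\in\X_j(s')$ with $o_j(x)\le2$. It follows from Lemma~\ref{absorb}(a) and \eqref{Bern} with $z=Cs'\lambda$. Now the union of the selected sets corresponds to some $x\in\X_j(s')$ with $\hat\mu(O_j\cap E(x))\le5s'\eps\le1/2$. The first statement gives $o_j(x)\le2$, and the second gives $\hat b_{jj}\ge2H_j-C\eps$.
\end{proof}

\section{Minimax Rates}

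Fix $\rho\in(0,1]$, $K\ge1$ and $\gamma\in(0,1)$. Let $\mathcal P(d,s,\beta)$ be the set of laws with continuous margins which satisfy \eqref{SO} for some $B$ as in (A2) and (A3). The law determines $B$, since by Theorem~\ref{main} this matrix can be estimated consistently. Throughout this section we assume
\begin{equation}\label{range}
1\le s<d,\qquad s\log d\le n^{1-\gamma}.
\end{equation}
We write $\|\cdot\|$ for the largest absolute entry of a matrix, and put
\[
\delta_1=\Big(\frac{\log d}{n}\Big)^{\frac{\rho}{2\rho+1}},\qquad
\delta_2=\Big(\frac{s\log(dn)}{n\log n}\Big)^{\frac{\rho}{\rho+1}},\qquad
\beta_*=\Big(\frac{\log d}{n}\Big)^{\frac{\rho}{\rho+1}}.
\]
Since $\log(dn)/\log n\le C\log d$, we have
\begin{equation}\label{regime}
\delta_2\le C\delta_1\qquad\text{whenever }s\le1/\delta_1.
\end{equation}

\subsection{The Upper Bound}

\begin{theorem}\label{upper}
For $\alpha\in(0,1/2]$ there are constants $C$ and $n_0$, depending only on $\rho,K,\gamma,\alpha$, with the following property. Let $n\ge n_0$ and $\beta\ge C\beta_*$. Obtain $k$ and $k_0$ by rounding $n(\delta_1+\delta_2)^{1/\rho}$ and $n\beta_*^{1/\rho}$ up to multiples of $32$. Then the output $\hat B$ of Algorithm~\ref{alg} satisfies
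\[
\sup_{\mathcal P(d,s,\beta)}\P\big(\|\hat B-B\|>C(\delta_1+\delta_2)\big)\le\alpha.
\]
\end{theorem}

\begin{proof}
Put $\delta=\delta_1+\delta_2$. By \eqref{range}, there is $c>0$ such that $\beta_*\le\delta\le n^{-c}$ for large $n$. In particular, $k,k_0\le n/8$. Both $\omega(k_0/n)$ and $u/k_0$ are at most $C\beta_*$, which gives \eqref{cond0}. Next, $\omega(k/n)\le C\delta$. The definitions of $\delta_1$ and $\delta_2$ give
\[
\frac uk\le C\delta^2,\qquad\frac{s\lambda}{k}\le C\delta\log n\le C\delta\log(1/\delta).
\]
Since $\lambda=u+\log k$ and $1\le u\le k$, we also have $(\lambda/k)^{3/4}\le C\sqrt{u/k}$. So \eqref{cond1} holds for large $n$ if $\eps$ is a sufficiently large constant multiple of $\delta$. Now apply \eqref{maxbound}.
\end{proof}

For these $k$ and $\eps$, the conditions of Proposition~\ref{poly} hold if $s\delta_1(\log n)^2$ is below a small constant. Up to logarithmic factors in $s$, the rate $\delta_1$ is therefore attained in polynomial time in the whole range where it dominates.

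\subsection{Lower Bounds}

We first show that ranks are all that a test can use when the margins are arbitrary. The use of Ramsey's theorem for such a reduction is borrowed from decision tree complexity \citep{MSM}.

\begin{lemma}\label{ramsey}
Let $\varphi:\mathbb R^{n\times d}\to[0,1]$ be measurable and $\eta>0$. There are random strictly increasing functions $g_1,\dots,g_d$ on $(0,1]$, and a function $\varphi'$ of the column ranks with values in $[0,1]$, such that
\[
\big|\E\varphi\big((g_i(Y_{pi}))_{p,i}\big)-\E\varphi'\big((Y_{pi})_{p,i}\big)\big|\le\eta
\]
for every i.i.d.\ sample which has standard uniform margins and is independent of $(g_1,\dots,g_d)$.
\end{lemma}

\begin{proof}
Fix $N\ge3$. The product Ramsey theorem \citep[Section~5.1]{GRS} states that, for every finite colouring of the $d$-tuples of $n$-element subsets of $\mathbb N$, there are $N$-element sets $R_1,\dots,R_d$ such that all tuples whose $i$-th member is contained in $R_i$ for every $i$ have the same colour.

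For an integer matrix $z$ put $\bar\varphi(z)=\E\varphi(z+\Theta)$, where $\Theta$ has independent entries, uniform on $[0,1/2]$. Given a tuple, each of the $(n!)^d$ patterns of column ranks arranges its members as the columns of a matrix $z$. Colour the tuple by the resulting list of values $\lfloor N\bar\varphi(z)\rfloor$. We obtain sets $R_i$ and a function $\varphi'$ of the ranks with $|\bar\varphi(z)-\varphi'(z)|\le1/N$ whenever, for every $i$, column $i$ of $z$ has distinct entries from $R_i$.

Let $R_{il}$ be the $l$-th smallest element of $R_i$, and let $\Theta'_{il}$ be independent and uniform on $[0,1/2]$. The functions
\[
g_i(v)=R_{il}+\Theta'_{il}+v/N,\qquad(l-1)/N<v\le l/N,
\]
are strictly increasing. Except with probability $dn^2/N$, the observations in each column lie in distinct intervals. Conditionally on such a sample, the transformed sample is within total variation distance $2nd/N$ of $z+\Theta$, where $z$ is a matrix as above with the ranks of the sample. So the difference in the lemma is at most $(dn^2+2nd+1)/N$. Take $N$ large.
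\end{proof}

\begin{theorem}\label{lower}
There are $K_*$, depending only on $\rho$, and $c,n_0>0$, depending only on $\rho$ and $\gamma$, with the following property. If $K\ge K_*$, $n\ge n_0$ and $\beta\le1/2$, then every estimator $\tilde B$ satisfies
\[
\sup_{\mathcal P(d,s,\beta)}\P\big(\|\tilde B-B\|\ge\delta\big)\ge1/4
\]
in each of the following cases:\\
(a) $\delta=c\delta_1$;\\
(b) $\delta=1/4$, if $\beta\le c\beta_*$;\\
(c) $\delta=c\delta_2$, if $\log d\ge(\log n)^2$;\\
(d) $\delta=c\delta_2/(\log n)^2$, if $d\ge n^4$.
\end{theorem}

Part (a) perturbs a tail in the manner of \citet{HW} and \citet{DH}. Part (d) uses priors with matching moments, as in \citet{WY}.

\begin{proof}
In each part, $t$ is a small number to be chosen and $\eta=t^\rho$. By \eqref{range}, all our choices satisfy $t\to0$ uniformly as $n\to\infty$.

\emph{Construction for (a) and (b).} Form $M=\lfloor d/2\rfloor$ independent pairs, and let a remaining node be independent and uniform. In a pair, the parent takes the value $-Q'$ and the child the value $-\min(Q,Q')$. Here $Q'$ is uniform on $(0,1)$. The variable $Q>0$ is independent of $Q'$ and has a density $f$ with
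\[
f=\theta>0\ \text{ on }(0,t],\qquad|f-\theta|\le2\eta\ \text{ on }(t,1].
\]
Up to increasing marginal transformations, this is a recursive ML model with innovations $(\theta Q)^{-1/2}$ and $(Q')^{-1/2}$. In $B$, the child has diagonal entry $\theta/(1+\theta)$ and off-diagonal entry $1/(1+\theta)$.

Only children contribute to the sum in \eqref{innov}. With $z=x_i/(1+\theta)$, the child $i$ contributes
\[
|\P(Q\le z)-\theta z|\le2\eta z\one\{z>t\}\le2x_i^{1+\rho}.
\]
The sum of the $x_i$ over all children is at most $\ell(x)$. Hence Lemma~\ref{exact}(b) applies with $K_0=2$. Let $K_*\ge3$ be at least the resulting constant.

\emph{Proof of (a).} Under the null hypothesis, all $Q$ are uniform. Under the $a$-th of $M$ alternatives, the density in pair $a$ is changed to $1+\eta$ on $(0,t]$ and to $1-\eta$ on $(t,2t]$. This changes $B$ by at least $\eta/6$, and all diagonal entries remain at least $1/2$. Choose $t$ by $2nt\eta^2=\log(1+M/4)$, so that $\eta\ge c\delta_1$.

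Even if all $Q$ and $Q'$ are observed, the $\chi^2$-divergence of the uniform mixture of the alternatives from the null hypothesis is
\[
\big((1+2t\eta^2)^n-1\big)/M\le1/4.
\]
The total variation distance is thus at most $1/4$, and the two error probabilities of any test sum to at least $3/4$. An estimator whose error is below $\eta/12$ with probability above $3/4$ throughout the class would give a test for which this sum is below $1/2$.

\emph{Proof of (b).} In every pair take $f=\eta$ on $(0,t]$, $f=0$ on $(t,1]$ and $f=1-\eta t$ on $(1,2)$. Choose $t$ by $2nt\eta=\log(1+M/4)$. All diagonal entries are then at least $\eta/2\ge c\beta_*$. Let independent fair coins decide which node in each pair is the parent.

Call a pair silent if all its $n$ values of $Q$ exceed $1$. This has probability $(1-\eta t)^n\ge(1+M/4)^{-1}$. So a silent pair exists with probability at least $1-{\rm e}^{-4/5}>1/2$. The two components of the first silent pair coincide in the sample, and the data do not depend on its coin. This coin decides whether a given off-diagonal entry is $0$ or at least $1/2$. Conditionally on all other variables, any estimator therefore errs by at least $1/4$ with probability at least $1/2$.

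\emph{Construction for (c) and (d).} Take $s$ disjoint blocks of $M=\lfloor(d-1)/s\rfloor\ge d/(2s)$ nodes in $\{1,\dots,d-1\}$. For each block $a$ select a node $m_a$ in it and a number $\zeta_a\in[0,1]$. Put $b_{m_a}=\eta\zeta_a/s$, and $b_m=0$ for all other $m<d$.

Let $U_d$ be uniform on $(0,1)$, and let $\xi$ be independent and uniform on $\{1,\dots,s\}$. If $U_d\le t$ and $\xi=a$, then with probability $\eta\zeta_a$ we call $m_a$ \emph{linked} and set $U_{m_a}=b_{m_a}U_d$. Every node $m<d$ which is not linked takes the value $U_m=U_m^*$, where the $U_m^*$ are uniform on $(b_mt,1)$ and independent of each other and of everything else. Node $m$ is linked with probability $b_mt$, so all $U_m$ are standard uniform. Put $Y_i=1-U_i$.

We check that this law belongs to $\mathcal P(d,s,1/2)$, where the nodes $m<d$ have no parents and
\[
b_{dm}=b_m,\qquad b_{dd}=1-\frac\eta s\sum_a\zeta_a.
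\]
For this matrix,
\[
\ell(x)=x_d+\sum_{m<d}\big(x_m-\min(x_m,b_mx_d)\big)\ge x_d\vee\sum_{m<d}x_m.
\]
Let $\tau=\ell(x)\le1$. Separating the linked and the unlinked case gives
\[
0\le\P(U_m\le x_m,\,U_d\le x_d)-\min(x_m,b_mx_d,b_mt)\le x_mx_d.
\]
Two distinct nodes $m,m'<d$ are never both linked, so $\P(U_m\le x_m,\,U_{m'}\le x_{m'})\le2x_mx_{m'}$. We apply the Bonferroni inequalities to
\[
L(x)-x_d=\P\Big(\bigcup_{m<d}\{U_m\le x_m,\,U_d>x_d\}\Big)
\]
and obtain $|L(x)-\tau|\le2\tau^2+\eta\tau\one\{\tau>t\}\le3\tau^{1+\rho}$, as required.

\emph{The distance between two mixtures.} Let $1\le J\le J'$ be integers with $J'\ge\frac14\log n$. Let $\pi_0,\pi_1$ be probability measures on $[0,1]$ with equal moments of orders $J+1,\dots,J'$. Choose $t$ by $nt\eta/s={\rm e}^{-10}J'$. Under hypothesis $\iota\in\{0,1\}$, draw $m_a$ uniformly from its block and $\zeta_a$ from $\pi_\iota$, all independently, and then draw the sample. We claim that the total variation distance between the two laws of the ranks is at most
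\begin{equation}\label{TV}
s\sqrt{n^J/M}+s/n^2.
\end{equation}

Condition on the $n$ values of $(U_d,\xi)$, whose law is the same under both hypotheses. The blocks are then independent, and so are the columns once the parameters are fixed. Let $n_a$ be the number of observations with $U_d\le t$ and $\xi=a$. Given $\zeta_a$, the number of linked observations in block $a$ is binomial with parameters $n_a$ and $\eta\zeta_a$. Under hypothesis $\iota$ it therefore equals $l$ with probability
\[
p_\iota(l)=\sum_{l'\ge l}(-1)^{l'-l}\binom{l'}{l}\binom{n_a}{l'}\eta^{l'}\int\zeta^{l'}\pi_\iota(d\zeta).
\]
Given this number $l$, the linked observations form a uniformly chosen subset of the $n_a$ eligible ones. They take the $l$ most extreme ranks in column $m_a$, in the order of $U_d$, and the other ranks are arranged uniformly. So the rank vector of this column has a density $\Lambda_l\le n!/(n-l)!\le n^l$ with respect to the uniform law on permutations. This density does not depend on $\zeta_a$. All other columns of the block have uniform rank vectors.

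Let $\bar\Lambda_l$ be the average of $\Lambda_l$ over the $M$ columns of the block. The ranks in the block have density $\sum_lp_\iota(l)\bar\Lambda_l$. Under the uniform law, $\bar\Lambda_l$ has mean $1$ and variance at most $n^l/M$. The total variation distance for the block is thus
\[
\frac12\,\E\Big|\sum_l\big(p_0(l)-p_1(l)\big)(\bar\Lambda_l-1)\Big|
\le\sqrt{n^J/M}+\sum_{l>J}|p_0(l)-p_1(l)|.
\]
Because the moments match, the last sum is at most $\sum_{l'>J'}\binom{n_a}{l'}(2\eta)^{l'}$. Since $n_a$ is binomial with parameters $n$ and $t/s$, the expectation of this bound is at most
\[
\sum_{l'>J'}\frac{(2{\rm e}^{-10}J')^{l'}}{l'!}\le\sum_{l'>J'}{\rm e}^{-8l'}\le n^{-2}.
\]
Summing over the blocks proves \eqref{TV}.

\emph{Proof of (c) and (d).} For (c) take $J=J'=\lfloor\log d/(2\log n)\rfloor$, and let $\pi_0$ and $\pi_1$ be the point masses at $0$ and $1$. Their means differ by $\Delta=1$. Since $n^J\le\sqrt d$ and $d\ge n^{\log n}$, the bound \eqref{TV} tends to zero.

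For (d) we may assume that $\log d<(\log n)^2$, by (c). We may also assume that $s>1/\delta_1\ge n^{\gamma\rho/(2\rho+1)}$, by (a) and \eqref{regime}. Take $J=1$ and $J'=\lceil\log n\rceil$. By \eqref{range} and $d\ge n^4$, the bound \eqref{TV} again tends to zero. A.~A.~Markov's inequality states that $|P'(0)|\le2J'^2\sup_{[0,1]}|P|$ for every polynomial $P$ of degree at most $J'$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$ of total variation norm at most $2J'^2$ with $\int P\,d\sigma=P'(0)$ for all such $P$. Its total mass is zero. Let $\pi_0$ and $\pi_1$ be its normalized negative and positive parts. They have equal moments of orders $2,\dots,J'$, and their means differ by some $\Delta\ge J'^{-2}$.

In both cases $J'\ge c\log(dn)/\log n$, so that
\[
\eta=({\rm e}^{-10}sJ'/n)^{\rho/(\rho+1)}\ge c\delta_2.
\]
The prior means of $b_{dd}$ under the two hypotheses differ by $\eta\Delta$. In case (c), $b_{dd}$ equals its prior mean. In case (d), it is within $\eta\Delta/4$ of it except with probability $4/(s\Delta^2)\to0$, by Chebyshev's inequality.

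Suppose that some estimator of $b_{dd}$ has error below $\eta\Delta/4$ with probability above $3/4$ throughout the class. Comparing it with the midpoint of the two prior means gives a test whose error probabilities sum to at most $1/2+o(1)$. The same bound holds after any strictly increasing marginal transformations, since these preserve both the class and $B$. By Lemma~\ref{ramsey}, there is a rank test whose error probabilities sum to at most $1/2+o(1)$. This is impossible for large $n$, since \eqref{TV} tends to zero.
\end{proof}

\begin{remark}
Part (c) concerns the single entry $b_{dd}$. For $k$ of order $n^{2\rho/(2\rho+1)}$, the last condition in \eqref{cltcond} is equivalent to $\delta_2=o(k^{-1/2})$. So when $\log d\ge(\log n)^2$, no method attains the accuracy $k^{-1/2}$ for this $k$ and in-degrees of larger order than $\sqrt k\log k/\log(dk)$.
\end{remark}

\section{Conclusions}

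The standardized coefficient matrix of an extreme Bayesian network can be estimated from ranks without a causal order, even when there are far more nodes than observations. The estimator is asymptotically normal, with variances bounded uniformly over all graphs. In the range \eqref{range}, and for diagonal bounds $C\beta_*\le\beta\le1/2$, its rate $\delta_1+\delta_2$ is minimax if $\delta_2=O(\delta_1)$ or $\log d\ge(\log n)^2$. It is within a factor $(\log n)^2$ of the minimax rate whenever $d\ge n^4$. For $\beta\le c\beta_*$ no estimator is uniformly consistent.

Three questions remain open. We have no matching lower bound when $\delta_2$ dominates and $d<n^4$. We do not know whether $\delta_2$ can be attained in polynomial time. Finally, the optimal thresholds depend on $\rho$ and $s$, and we have not studied how to choose them from the data.

\begin{thebibliography}{99}\small

\bibitem[Boulin(2024)]{Boulin} Boulin, A. (2024). Estimating max-stable random vectors with discrete spectral measure using model-based clustering. arXiv:2402.01609.

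\bibitem[Boulin and B\"ucher(2025)]{BB} Boulin, A. and B\"ucher, A. (2025). Structured linear factor models for tail dependence. arXiv:2507.16340.

\bibitem[B\"ucher et al.(2026)]{BCEV} B\"ucher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

\bibitem[B\"ucher and Krali(2026)]{BuKr} B\"ucher, A. and Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

\bibitem[Buck and Kl\"uppelberg(2021)]{BK} Buck, J. and Kl\"uppelberg, C. (2021). Recursive max-linear models with propagating noise. {\em Electron. J. Stat.} 15. arXiv:2003.00362.

\bibitem[Drees and Huang(1998)]{DH} Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. {\em J. Multivariate Anal.} 64.

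\bibitem[Einmahl et al.(2018)]{EKS} Einmahl, J.H.J., Kiriliouk, A. and Segers, J. (2018). A continuous updating weighted least squares estimator of tail dependence in high dimensions. {\em Extremes} 21.

\bibitem[Gissibl and Kl\"uppelberg(2018)]{GK} Gissibl, N. and Kl\"uppelberg, C. (2018). Max-linear models on directed acyclic graphs. {\em Bernoulli} 24.

\bibitem[Gissibl et al.(2021)]{GKL} Gissibl, N., Kl\"uppelberg, C. and Lauritzen, S. (2021). Identifiability and estimation of recursive max-linear models. {\em Scand. J. Stat.} 48.

\bibitem[Gnecco et al.(2021)]{Gnecco} Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. {\em Ann. Statist.} 49.

\bibitem[Graham et al.(1990)]{GRS} Graham, R.L., Rothschild, B.L. and Spencer, J.H. (1990). {\em Ramsey Theory}, 2nd ed. Wiley, New York.

\bibitem[Hall and Welsh(1984)]{HW} Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\em Ann. Statist.} 12.

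\bibitem[Kl\"uppelberg and Krali(2021)]{KK} Kl\"uppelberg, C. and Krali, M. (2021). Estimating an extreme Bayesian network via scalings. {\em J. Multivariate Anal.} 181. arXiv:1912.03968.

\bibitem[Kl\"uppelberg and Krali(2025)]{KK25} Kl\"uppelberg, C. and Krali, M. (2025). Causal analysis of extreme risk in a network of industry portfolios. arXiv:2504.00523.

\bibitem[Krali(2025)]{Krali} Krali, M. (2025). Causal discovery in heavy-tailed linear structural equation models via scalings. arXiv:2502.13762.

\bibitem[Krali et al.(2023)]{KDK} Krali, M., Davison, A.C. and Kl\"uppelberg, C. (2023). Heavy-tailed max-linear structural equation models in networks with hidden nodes. arXiv:2306.15356.

\bibitem[Moran et al.(1985)]{MSM} Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. {\em J. ACM} 32.

\bibitem[Nemhauser et al.(1978)]{NWF} Nemhauser, G.L., Wolsey, L.A. and Fisher, M.L. (1978). An analysis of approximations for maximizing submodular set functions I. {\em Math. Programming} 14.

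\bibitem[Ren et al.(2015)]{Ren} Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H.H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. {\em Ann. Statist.} 43.

\bibitem[Routh(2026)]{Routh} Routh, V. (2026). Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051.

\bibitem[Routh and Bai(2026)]{RB} Routh, V. and Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.

\bibitem[Wu and Yang(2019)]{WY} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em Ann. Statist.} 47.

\bibitem[Zhang et al.(2023)]{Zhang} Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V.A. and Wang, S. (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.

\end{thebibliography}
\end{document}
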